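\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts}
\newcommand{\BH}{\mathrm{BH}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\bbeta}{\boldsymbol{\beta}}

\begin{document}

\begin{center}
{\Large\bf A Short Derivation of the Distribution of}\\[1ex]
{\Large\bf Step-Down Discoveries Among Independent Tests}\\[3ex]
Claude. Autonomous unpublished manuscript
\end{center}

\section*{Abstract}

We give a short proof of the distribution, presented by Yu and
Zelterman~(2018), of the number of hypotheses rejected by the step-down
Benjamini-Hochberg rule when the p-values are independent and identically
distributed. The proof starts from the usual product formula and needs only
two further facts: probabilities sum to one, and volumes scale. The closed form
under the null hypothesis comes from dividing the product formula at one sample
size by the same formula at the previous size. No induction, binomial identity,
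or combinatorial construction is used. The Borel-Tanner limits, under the null
hypothesis and under Yu and Zelterman's shrinking alternatives, follow
directly. A separate argument proves a limiting form of their normal and
Borel-Tanner mixture for their concave family $\Psi_I$, with a corrected
standard deviation.

\bigskip
\noindent{\bf Keywords:} Borel-Tanner distribution; order statistics; parking
function; p-value; step-down test

\section{Introduction}

A study that screens many markers is often summarized by the number declared
significant. The distribution of this count is needed both to interpret the
study and to plan the next one.

Let $p_1\leq\cdots\leq p_n$ be the ordered values of $n$ independent p-values
with a common distribution function $\Psi$, and fix $0<\alpha<1$. We write BH
for the largest $k\in\{0,1,\ldots,n\}$ such that
\begin{equation}\label{rule}
 p_j\leq j\alpha/n \qquad\mbox{for all } j\leq k .
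\end{equation}
This is the rule studied by Yu and Zelterman~(2018). It uses the thresholds of
Benjamini and Hochberg~(1995) in step-down form, stopping at the first failure.

The main result of Yu and Zelterman is the distribution of BH. It consists of a
product formula and a recursion for general $\Psi$, together with a closed form
and a Borel-Tanner limit for uniform $\Psi$. These are
equations~(\ref{general})--(\ref{borel}) below. The exact formulas have a longer
history. The product formula is standard (Shorack and Wellner, 1986; Roquain and
Villers, 2011). The closed form appears in Finner and Roters~(2002) and belongs
to the line-crossing results of Birnbaum and Tingey~(1951) and Dempster~(1959).

The product formula is immediate. The difficulty is to evaluate the volume that
occurs in it, which amounts to showing there are $(k+1)^{k-1}$ parking functions
of length $k$ (see Fontanari, 2026). Three approaches are familiar. The first is
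algebraic. Yu and Zelterman integrate repeatedly and then verify the answer by
induction and an alternating binomial identity. Kung and Yan~(2003) use
Gon\v{c}arov and Abel polynomials, and Bu and Zeilberger~(2024) check a more
general formula against a recurrence. The second is Pollak's argument (Foata and
Riordan, 1974). Here one rounds the p-values, shows that~(\ref{rule}) describes
the success of a parking process, and moves that process to a circle. The third
conditions and reflects the sample in order to apply the identity of
Daniels~(1945) and Simes~(1986). That identity then needs its own proof, by
induction, optional stopping, or leaving out one p-value (see Wang, 2022).

Each approach adds a second argument to the product formula. Our simplification
is that the product formula already evaluates the volume. With thresholds
$j/(k+1)$, it shows that each of the outcomes $0,\ldots,k-1$ is exactly
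$k/(k+1)$ times as likely with $k$ uniform p-values as with $k-1$. The one
remaining outcome, in which all $k$ are rejected, must have probability
$1/(k+1)$. Up to scale, this is the required volume.

We have not found this derivation in the literature, but it has close relatives.
The closest is the leave-one-out proof of the step-up false discovery rate
identity (Benjamini and Yekutieli, 2001; Benditkis, Heesen, and Janssen, 2015),
in which a linear threshold cancels the number of rejections. Our cancellation
is its mirror image and involves the number not rejected. Consecutive sample
sizes are also linked in the moment calculations of Finner and Roters~(2002) and
Roquain and Villers~(2011). Summing the product formula to obtain a recursion is
Bolshev's device (Shorack and Wellner, 1986). The polynomial version that we use
for~(\ref{recursion}) is essentially the linear recursion of Kung and
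Yan~(2003).

Section~2 states the distribution of BH and derives the product formula.
Appendix~A completes the proof. Section~3 states the limits under the
alternatives $\Psi_I$, and Appendix~B proves them. Nothing in Section~2 or
Appendix~A depends on that later material.

\section{Step-Down Multiple Testing}

For thresholds $0\leq c_1\leq c_2\leq\cdots$, put $U_0=1$ and
\[
 U_k={\rm volume}\,\{0\leq x_1\leq\cdots\leq x_k:\;
        x_j\leq c_j \mbox{ for all } j\leq k\}.
\]
Multiplying all thresholds by $t>0$ multiplies $U_k$ by $t^k$.

Suppose $c_m\leq1$. Sort $m$ independent uniform $(0,1)$ variables and compare
them in turn with $c_1,\ldots,c_m$, stopping when one exceeds its threshold. Let
$P_m(j)$ be the probability that exactly $j$ pass. This outcome means that some
$j$ of the variables, sorted among themselves, pass $c_1,\ldots,c_j$, while the
other $m-j$ exceed $c_{j+1}$. Those $j$ variables are necessarily the smallest,
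so the $\binom mj$ choices give disjoint events. A given set of $j$ variables
passes with probability $j!\,U_j$, and independence gives the {\it product
formula}
\begin{equation}\label{product}
 P_m(j)=\frac{m!}{(m-j)!}\;U_j\,(1-c_{j+1})^{m-j},\qquad j=0,\ldots,m .
\end{equation}
A factor with exponent zero is always read as one.

Now let $\Psi$ be any distribution function of a p-value, and take
$c_j=\Psi(j\alpha/n)$. A p-value can be generated as the quantile $\Psi^{-1}(x)$
of a uniform $x$, and $\Psi^{-1}(x)\leq j\alpha/n$ exactly when $x\leq c_j$.
So~(\ref{product}) shows
\begin{equation}\label{general}
 \Pr[\,\BH=k\,]=\frac{n!}{(n-k)!}\;U_k\,\{1-\Psi((k+1)\alpha/n)\}^{n-k}
\end{equation}
for $k=0,\ldots,n$. When $\Psi$ has a density $\psi$, the substitution
$x_j=\Psi(p_j)$ identifies $U_k$ with the iterated integral of
$\psi(p_1)\cdots\psi(p_k)$ used by Yu and Zelterman.

Appendix~A shows that for $k=1,\ldots,n$,
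\begin{equation}\label{recursion}
 U_k=\sum_{i=1}^k(-1)^{i+1}\,\{\Psi((k-i+1)\alpha/n)\}^i\;U_{k-i}\,/\,i!\;,
\end{equation}
and that for uniform p-values and $k=0,\ldots,n$,
\begin{equation}\label{exact}
 \Pr[\,\BH=k\,]=\binom nk (k+1)^{k-1}(\alpha/n)^k\,\{1-(k+1)\alpha/n\}^{n-k}.
\end{equation}

Hold $k$ fixed in~(\ref{exact}) and let $n\to\infty$. Then
$\binom nk n^{-k}\to1/k!$ and the last factor tends to $e^{-(k+1)\alpha}$, so
\begin{equation}\label{borel}
 \Pr[\,\BH=k\,]\;\longrightarrow\;
 b_\alpha(k)=\frac{(k+1)^{k-1}}{k!}\;\alpha^k e^{-(k+1)\alpha}.
\end{equation}
Thus $\BH+1$ has a Borel-Tanner limit. For completeness, Appendix~A also checks
that the $b_\alpha(k)$ sum to one, with mean $\alpha/(1-\alpha)$ and variance
$\alpha/(1-\alpha)^3$.

\section{Non-uniform $P$-Values}

Yu and Zelterman model alternative hypotheses by
\[
 \Psi_I(p\mid\bbeta)=p\,\Bigl\{1+\sum_{i=1}^I\beta_i(-\log p)^i\Bigr\},
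 \qquad 0<p\leq1 .
\]
As they do, we take $I\geq1$ and $\beta_I>0$, and require $\Psi_I$ to be a
concave distribution function. In this section the p-values are sampled
independently from $\Psi=\Psi_I(\,\cdot\mid w\bbeta)$, with density $\psi$, where
$0<w\leq1$. This is a mixture of $\Psi_I(\,\cdot\mid\bbeta)$ and the uniform
distribution. We hold $\alpha$ and $\bbeta$ fixed and write
$\lambda=\alpha(1+\beta_I)$.

Their shrinking alternatives have $w=(\log n)^{-I}$. In Appendix~B we recover
their result that, for this $w$ and each fixed $k$,
\begin{equation}\label{local}
 \Pr[\,\BH=k\,]=b_\lambda(k)+O(1/\log n).
\end{equation}
These limits sum to one if $\lambda\leq1$ and to less than one if $\lambda>1$.

A normal component appears in each of the following cases:
\begin{itemize}
\item[(a)] $w=(\log n)^{-I}$ and $\lambda>1$, where we put
 $q=\sum_k b_\lambda(k)$;
\item[(b)] $w=1$, where we put $q=0$.
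\end{itemize}
Define $\mu\in(0,n)$ and $\sigma$ by
\[
 \Psi(\mu\alpha/n)=\mu/n
 \qquad\mbox{and}\qquad
 \sigma=\frac{\{\mu(1-\mu/n)\}^{1/2}}{1-\alpha\psi(\mu\alpha/n)}\;.
\]
Appendix~B shows that in both cases, for every real $z$,
\begin{equation}\label{mixture}
 \Pr[\,\BH\leq\mu+z\sigma\,]\;\longrightarrow\;q+(1-q)\,\Phi(z),
\end{equation}
where $\Phi$ is the standard normal distribution function. Mixtures of this kind
are well known for the final size of an epidemic (von Bahr and Martin-L\"of,
1980). Neuvial~(2008) gives related normal limits for step-up rules.

Yu and Zelterman describe the normal component heuristically, with center
$\mu-1$ and standard deviation approximately $\{n/\psi(\mu\alpha/n)\}^{1/2}$.
Equation~(\ref{mixture}) confirms the center but corrects the standard
deviation. For example, in case~(b) with $I=1$, $\beta_1=1$, and $\alpha=1/2$,
we have $\mu=2n/e$ and $\psi(\mu\alpha/n)=1$. Their variance is then asymptotic
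to $n$, whereas $\sigma^2=8(e-2)n/e^2\approx0.78\,n$.

\section*{References}
\begin{description}

\item Benditkis J, Heesen P, and Janssen A (2015). The false discovery rate
(FDR) of multiple tests in a class room lecture. arXiv:1511.07050.

\item Benjamini Y, and Hochberg Y (1995). Controlling the false discovery rate:
A practical and powerful approach to multiple testing. {\it Journal of the Royal
Statistical Society} B {\bf 57}: 289--300.

\item Benjamini Y, and Yekutieli D (2001). The control of the false discovery
rate in multiple testing under dependency. {\it Annals of Statistics} {\bf 29}:
1165--88.

\item Birnbaum ZW, and Tingey FH (1951). One-sided confidence contours for
probability distribution functions. {\it Annals of Mathematical Statistics}
{\bf 22}: 592--6.

\item Bu AJ, and Zeilberger D (2024). A short proof that the number of
$(a,b)$-parking functions of length $n$ is $a(a+bn)^{n-1}$. arXiv:2412.11222.

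\item Daniels HE (1945). The statistical theory of the strength of bundles of
threads. I. {\it Proceedings of the Royal Society} A {\bf 183}: 405--35.

\item Dempster AP (1959). Generalized $D_n^+$ statistics. {\it Annals of
Mathematical Statistics} {\bf 30}: 593--7.

\item Finner H, and Roters M (2002). Multiple hypotheses testing and expected
number of type I errors. {\it Annals of Statistics} {\bf 30}: 220--38.

\item Foata D, and Riordan J (1974). Mappings of acyclic and parking functions.
{\it Aequationes Mathematicae} {\bf 10}: 10--22.

\item Fontanari JF (2026). Large deviations and critical scaling in the
finite-population Granovetter threshold model. arXiv:2611.28811.

\item Kung JPS, and Yan C (2003). Gon\v{c}arov polynomials and parking
functions. {\it Journal of Combinatorial Theory} A {\bf 102}: 16--37.

\item Neuvial P (2008). Asymptotic properties of false discovery rate
controlling procedures under independence. arXiv:0803.2111.

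\item Roquain E, and Villers F (2011). Exact calculations for false discovery
proportion with application to least favorable configurations. {\it Annals of
Statistics} {\bf 39}: 584--612.

\item Shorack GR, and Wellner JA (1986). {\it Empirical Processes with
Applications to Statistics.} New York: Wiley.

\item Simes RJ (1986). An improved Bonferroni procedure for multiple tests of
significance. {\it Biometrika} {\bf 73}: 751--4.

\item Storey JD, Taylor JE, and Siegmund D (2004). Strong control, conservative
point estimation and simultaneous conservative consistency of false discovery
rates: A unified approach. {\it Journal of the Royal Statistical Society} B
{\bf 66}: 187--205.

\item von Bahr B, and Martin-L\"of A (1980). Threshold limit theorems for some
epidemic processes. {\it Advances in Applied Probability} {\bf 12}: 319--49.

\item Wang R (2022). Elementary proofs of several results on false discovery
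rate. arXiv:2201.09350.

\item Yu C, and Zelterman D (2018). Distributions associated with simultaneous
multiple hypothesis testing. arXiv:1802.09018.

\end{description}

\section*{Appendix A: Details of Section 2}

{\bf The recursion.} Apply~(\ref{product}) with $m=k\geq1$ and thresholds
$tc_j$, where $0<t\leq1$. The probabilities sum to one, so
\[
 1=\sum_{i=0}^k\frac{k!}{i!}\;t^{k-i}\,U_{k-i}\,(1-tc_{k-i+1})^i .
\]
The coefficient of $t^k$ in this constant polynomial is zero, which
is~(\ref{recursion}).

\bigskip\noindent
{\bf The closed form.} Fix $k\geq1$ and take the thresholds $c_j=j/(k+1)$, so
that $1-c_{j+1}=(k-j)/(k+1)$. For $j=0,\ldots,k-1$, formula~(\ref{product})
gives
\[
 P_k(j)\;=\;\frac{k}{k-j}\,(1-c_{j+1})\,P_{k-1}(j)
       \;=\;\frac{k}{k+1}\;P_{k-1}(j).
\]
Summing over these $j$ gives $1-P_k(k)=k/(k+1)$, so $k!\,U_k=P_k(k)=1/(k+1)$.
Multiplying the thresholds by $(k+1)a$, for any $a>0$, we obtain
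\begin{equation}\label{volume}
 k!\,U_k=(k+1)^{k-1}a^k\qquad\mbox{when } c_j=ja .
\end{equation}
This also holds for $k=0$. Substituting it in~(\ref{general}) with $a=\alpha/n$
gives~(\ref{exact}), and completes the proof
of~(\ref{general})--(\ref{borel}).

\bigskip\noindent
{\bf Mass and moments of the limit.} For uniform p-values and $k\leq n$, the
event $\BH\geq k$ requires a binomial $(n,k\alpha/n)$ count $N$ to be at least
$k$. Markov's inequality gives
\[
 \Pr[\,\BH\geq k\,]\leq\alpha^k\,\E(\alpha^{-N})
 =\alpha^k\{1+k(1-\alpha)/n\}^n\leq(\alpha e^{1-\alpha})^k .
\]
Since $\alpha e^{1-\alpha}<1$, dominated convergence shows
$\sum b_\alpha(k)=1$. The sum $\alpha\sum b_\alpha(k)$ is a power series in
$\alpha e^{-\alpha}$, so we may differentiate term by term for $0<\alpha<1$,
using
\[
 \frac{\partial b_\alpha(k)}{\partial\alpha}
 =\frac{1-\alpha}{\alpha}\Bigl(k-\frac{\alpha}{1-\alpha}\Bigr)b_\alpha(k).
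\]
Differentiating the total mass shows the mean is $\alpha/(1-\alpha)$.
Differentiating the mean shows the variance is $\alpha/(1-\alpha)^3$.

\section*{Appendix B: Limits under the alternative}

{\bf The Borel-Tanner component.} Take $w=(\log n)^{-I}$ and fix $k$. For
$j\leq k+1$,
\[
 nc_j=j\alpha\Bigl\{1+w\sum_{i=1}^I\beta_i(\log n-\log j\alpha)^i\Bigr\}
     =j\lambda+O(1/\log n).
\]
So $c_j$ lies between $j\lambda_-/n$ and $j\lambda_+/n$, where
$\lambda_\pm=\lambda\pm C/\log n$ for a constant $C$. The volume $U_k$ increases
with the thresholds, so~(\ref{volume}) gives
\[
 n^k\,k!\,U_k=(k+1)^{k-1}\lambda^k+O(1/\log n).
\]
The other factors in~(\ref{general}) are $n^k\{1+O(1/n)\}$ and
$e^{-(k+1)\lambda}+O(1/\log n)$. This proves~(\ref{local}).

The sum $\lambda\sum b_\lambda(k)$ is a power series in $\lambda e^{-\lambda}$
with non-negative coefficients. It equals $\lambda$ for $\lambda<1$ by
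Appendix~A, and for $\lambda=1$ by monotone convergence. For $\lambda>1$ it
therefore equals the root $\lambda_*<1$ of
$\lambda_*e^{-\lambda_*}=\lambda e^{-\lambda}$, giving $q=\lambda_*/\lambda<1$.

\bigskip\noindent
{\bf The center and scale.} The rest of this appendix proves~(\ref{mixture}).
Write $g(y)=\sum_{i=1}^I\beta_iy^i$ and
\[
 \rho(t)=n\Psi(t\alpha/n)/t=\alpha\bigl\{1+w\,g\bigl(\log\{n/(t\alpha)\}\bigr)\bigr\},
 \qquad 0<t\leq n .
\]
The density $\psi$ is non-increasing and unbounded near zero, so
$wg'(-\log p)=\Psi(p)/p-\psi(p)>0$. Also $\Psi(\alpha)<1$, because $\psi$ has
only finitely many zeros. Hence $\rho$ decreases strictly from $\infty$ to
$\Psi(\alpha)<1$, and $\mu$ is the unique solution of $\rho(\mu)=1$. With
$y=\log\{n/(\mu\alpha)\}$ and $\delta=1-\alpha\psi(\mu\alpha/n)$, we have
\[
 g(y)=(1-\alpha)/(\alpha w)\qquad\mbox{and}\qquad\delta=\alpha w\,g'(y)>0 .
\]

In case~(b), the values of $y$, $\delta$, and $\mu/n$ do not depend on $n$. In
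case~(a), $y\sim\kappa\log n$ where $\kappa^I=(1-\alpha)/(\alpha\beta_I)<1$, so
$\mu=n^{1-\kappa+o(1)}$ and $\delta$ has exact order $1/\log n$. In both cases
$1-\mu/n$ is bounded away from zero, $\sigma\to\infty$, and
$\sigma=o(\mu/\log n)$.

Put $r=\lfloor\mu-\mu/\log n\rfloor$ and $s=\lceil\mu+\mu/\log n\rceil$, so
$s\leq n$ for large $n$. Since $g'$ is a polynomial and $y$ is constant or tends
to infinity, $g'(y+o(1))\sim g'(y)$. The mean value theorem then gives,
uniformly for $r\leq k\leq s$,
\begin{equation}\label{linear}
 1/\rho(k)-1=\{1+o(1)\}\,\delta\,(k-\mu)/\mu .
\end{equation}

\bigskip\noindent
{\bf The gap between the components.} Let $N_k$ count the p-values that are at
most $k\alpha/n$, and put $Z_k=N_k/(nc_k)$, noting that $nc_k=k\rho(k)$. The
$k$th comparison in~(\ref{rule}) fails exactly when $N_k<k$, that is, when
$Z_k<1/\rho(k)$. The first failure, if there is one, occurs at $T=\BH+1$.

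Given $N_{k+1},\ldots,N_n$, the count $N_k$ is binomial
$(N_{k+1},c_k/c_{k+1})$. So $Z_k$ is a martingale in reversed time, as in
Storey, Taylor, and Siegmund~(2004), with mean 1 and variance $1/(nc_k)-1/n$.
The Kolmogorov-Doob inequality states that
$\Pr[\max_i|M_i|\geq\epsilon]\leq\E(M_m^2)/\epsilon^2$ for a square-integrable
martingale $M_1,\ldots,M_m$ and $\epsilon>0$. Applied to $Z_k-1$, it gives
\begin{equation}\label{gap}
 \Pr[\,i\leq T\leq j\,]\leq\frac{1}{i\rho(i)\,\{1-1/\rho(j)\}^2}
 \qquad\mbox{for } 1\leq i\leq j<\mu .
\end{equation}

Fix an integer $L\geq1$ and put $\ell=\lceil(\log n)^5\rceil$. Then $\rho(\ell)$
tends to $\lambda>1$ in case~(a) and to $\infty$ in case~(b). For large $n$, the
bound~(\ref{gap}) on $[L,\ell]$ is therefore at most $C/L$, with $C$ independent
of $L$. By~(\ref{linear}), $1-1/\rho(r)\sim\delta/\log n$, so the bound on
$[\ell,r]$ is $O(1/\log n)$. Together these give
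\begin{equation}\label{middle}
 \Pr[\,L<T\leq r\,]\leq C/L+o(1).
\end{equation}
Moreover $\Pr[\,T\leq L\,]$ has a limit $q_L$. In case~(a),
$q_L=\sum_{k<L}b_\lambda(k)$ by~(\ref{local}). In case~(b), $q_L=0$
by~(\ref{gap}) on $[1,L]$, since $\rho(1)\geq\rho(L)\to\infty$.

\bigskip\noindent
{\bf The normal component.} Put $\tau=\delta\sigma/\mu=(1/\mu-1/n)^{1/2}$ and
$G=(Z_s-1)/\tau$. We have $nc_r\sim nc_s\sim\mu$, so $G$ is asymptotically
standard normal by the binomial central limit theorem. Also
\[
 \E(Z_r-Z_s)^2=1/(nc_r)-1/(nc_s)=o(\tau^2),
\]
and the Kolmogorov-Doob inequality shows
$\max_{r\leq k\leq s}|Z_k-Z_s|=o_P(\tau)$. By~(\ref{linear}), comparison $k$ in
this range fails exactly when
\[
 G+o_P(1)<\{1+o(1)\}\,(k-\mu)/\sigma ,
\]
with both errors uniform in $k$. The points $(k-\mu)/\sigma$ form a grid whose
spacing tends to zero and whose ends tend to $-\infty$ and $+\infty$. So with
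probability tending to one there is a first failure $T'$ in $(r,s]$, and
$(T'-\mu)/\sigma=G+o_P(1)$. When $T>r$ and $T'$ exists, we have $T=T'$.

We next show
\begin{equation}\label{indep}
 \Pr[\,T>L,\;G\leq z\,]\longrightarrow(1-q_L)\,\Phi(z).
\end{equation}
In case~(b) this holds because $\Pr[\,T>L\,]\to1$. In case~(a), the event $T>L$
is determined by $(N_1,\ldots,N_L)$, which is bounded in probability because
$\E N_L\to L\lambda$. Given any fixed value of this vector, $N_s-N_L$ is
binomial with index $n-N_L$ and probability $(c_s-c_L)/(1-c_L)$. Its mean is
$nc_s+O(1)$ and its variance is asymptotic to $\mu\sim(nc_s\tau)^2$. The
conditional limit of $G$ is thus still standard normal, which
gives~(\ref{indep}).

For large $n$ we have $L<r<\mu+z\sigma$. Splitting according to whether
$T\leq L$, $L<T\leq r$, or $T>r$, and using~(\ref{middle}) and~(\ref{indep}), we
find
\[
 \bigl|\,\Pr[\,T\leq\mu+z\sigma\,]-q_L-(1-q_L)\Phi(z)\,\bigr|\leq C/L+o(1).
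\]
Let $n\to\infty$ and then $L\to\infty$, so that $q_L\to q$. Since
$\sigma\to\infty$, replacing $T$ by $\BH=T-1$ does not change the limit. This
proves~(\ref{mixture}).

\end{document}
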